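# The low-rank phenomenon has period two in deep linear convolutional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deep linear network is trained on separable data, its fully-connected layers approach rank one. A convolutional layer has two ranks, one for each way of flattening it into a matrix. The low-rank bound of Le and Jegelka loses a factor at every change of flattening, so it deteriorates exponentially with depth. We ask what the two ranks are in an optimal network. For wide linear convolutional networks on one-channel images, and almost every separable dataset, every layer of every maximum-margin solution has a flattening of rank one. Unless a network with a single channel does equally well, the ranks alternate with depth: exactly one after every even layer, and between two and the kernel size after every odd layer. Alternation is typical in a Gaussian teacher model, and it can fail for one-dimensional signals. On an open set of datasets and initializations, gradient flow converges to the extreme pattern, which for 3×3 kernels is 9, 1, 9, 1, and so on. The proof shows that a layer with two nontrivial ranks has a singular power spectrum, of a kind that an optimum almost never has.

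## 1 Introduction

The weights that training selects in a deep linear network are by now well understood. Gradient flow preserves the difference between the Gram matrices of adjacent layers (Arora et al., 2018; Du et al., 2018). With a scalar output and diverging weights, this invariance carries the rank of the last layer backwards, and every normalized layer tends to rank one (Ji & Telgarsky, 2019).

Le & Jegelka (2022) extend this argument to linear convolutional and residual layers placed after an arbitrary feedforward network. For convolutions there is an obstacle. A kernel tensor can be flattened along its input channels or along its output channels, and the invariance ties the *output* flattening of one layer to the *input* flattening of the next. Passing from one flattening to the other within a layer costs a factor of up to the kernel size. Their bound on the stable rank $\|W\|_F^2/\|W\|_2^2$, a quantitative form of *reduced alignment*, contains the product of these factors.

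Do the two flattenings of a trained layer really differ, and does the difference accumulate with depth? We answer this for the networks of least weight norm, which include all maximum-margin solutions. The flattenings can differ by the full factor in every layer. The difference does not accumulate, because it changes direction from each layer to the next. On images, the network expands one channel into several, contracts them back to exactly one, and repeats.

Our contributions are as follows.

- With one input channel, no flattening in a wide minimum-norm network has rank above the kernel size, at any depth. With arbitrarily many input channels, this holds approximately in most layers of a very deep network (Theorem 1).
- With one input channel in dimension at least two, for almost every predictor and almost every dataset, each layer has a flattening of rank one. Either one channel suffices throughout, or the ranks alternate (Theorem 2). This is our main result.
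- Gradient flow reaches the extreme alternating pattern from an open set of initializations (Theorem 3), and alternation is typical for data labelled by a random teacher (Corollary 1).

### 1.1 Related works

The closest work is that of Jagadeesan et al. (2022), who study a single convolutional layer followed by a readout. They express its representation cost as a semidefinite program and observe that, for one input channel, the solutions have rank at most the kernel size. For one-dimensional signals they prove that a rank-one solution exists. Their key lemma is a form of the Fejér–Riesz theorem, whose failure in two variables is classical (see Geronimo & Woerdeman, 2004). Our Lemma 1 and Theorem 1 carry their convex program and rank bound to all depths. The question settled by Theorem 2 does not arise in their model, since a layer with one input channel has a rank-one flattening automatically.

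For deep linear convolutional networks, Gunasekar et al. (2018) and Godfrey et al. (2022) treat kernels as large as the signal, and Dai et al. (2021) treat small kernels with one channel. Kohn et al. (2022) view these networks as products of polynomials, as we do. Wen & Jacot (2024) find an approximate bottleneck in very deep ReLU networks with full-size kernels. The second part of Theorem 1 uses the idea of comparing with a network that compresses its input early, which appears there and in Timor et al. (2023). To our knowledge, no earlier work finds a rank-one flattening in every layer, or a periodic rank profile.

The dimension count in Section 4 is in the spirit of Bertini's theorem and of generic nondegeneracy in semidefinite programming (Alizadeh et al., 1997). Our analysis of gradient flow uses the smoothed margin of Lyu & Li (2020) and adapts the Łojasiewicz argument of Ji & Telgarsky (2020).

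## 2 Preliminaries and notation

Fix a dimension $d$, a kernel side $k\ge2$, an image side $n\ge k$ and a depth $L$. Write $\kappa=k-1$, $K=\{0,\dots,\kappa\}^d$, $G=(\mathbb Z/n)^d$ and $P=n^d$. The *kernel size* is $|K|=k^d$. Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_2$ is the operator norm.

Let $\Gamma=\{z\in\mathbb C^d: z_i^n=1\text{ for all }i\}$, and let $\mathbb E$ be the average over $z\in\Gamma$. A signal $x:G\to\mathbb R^c$ has Fourier transform $\hat x(z)=\sum_sx(s)z^s$, and $\|x\|^2=\mathbb E\|\hat x\|^2$.

**Convolutional heads.** A layer is a tensor $T=(T_s)_{s\in K}$ with $T_s\in\mathbb R^{c'\times c}$. It acts by circular convolution, which multiplies $\hat x(z)$ by $T(z)=\sum_sT_sz^s$. Its two flattenings are the block rows
$$W_{\rm out}(T)=[T_s]_{s\in K},\qquad W_{\rm in}(T)=[T_s^\top]_{s\in K}.$$

A *head* $w=(T^{[1]},\dots,T^{[L]},a)$ has $c_0$ input channels, widths $c_1,\dots,c_L$, and a fully-connected readout $a:G\to\mathbb R^{c_L}$. It computes
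$$\nu(x;w)=\langle a,T^{[L]}*\dots*T^{[1]}*x\rangle=\langle\beta,x\rangle,\qquad \hat\beta=F^*\hat a,\qquad F(z)=T^{[L]}(z)\cdots T^{[1]}(z).$$
We call $\beta$ its *predictor*.

**Definition 1 (Minimal heads).** A head with nonzero predictor is *minimal* if it has the least norm among heads with the same widths and predictor. On a linearly separable dataset $(x_i,y_i)_{i\le N}$ with $y_i=\pm1$, a *max-margin head* maximizes $\min_iy_i\nu(x_i;w)$ subject to $\|w\|=1$.

Max-margin heads are minimal. So is the head of any global minimizer of a risk with weight decay, whatever network precedes it, provided its predictor is nonzero. By rescaling and the AM–GM inequality, a head is minimal exactly when its $L+1$ layers have equal norms and it minimizes
$$C(w)=\|a\|^2\prod_j\|T^{[j]}\|^2 .$$

**Ranks.** Replacing $T^{[j]},T^{[j+1]}$ by $e^{tS}T^{[j]},T^{[j+1]}e^{-tS}$ preserves the predictor. Differentiating the norm at $t=0$ shows that a minimal head has zero training invariants:
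$$W_{\rm out}(T^{[j]})W_{\rm out}(T^{[j]})^\top=W_{\rm in}(T^{[j+1]})W_{\rm in}(T^{[j+1]})^\top .$$
Put $W_j=W_{\rm out}(T^{[j]})$, $r_j=\operatorname{rank}W_j$ and $r_0=\operatorname{rank}W_{\rm in}(T^{[1]})$. The two flattenings of layer $j$ then have ranks $r_{j-1}$ and $r_j$.

**Power spectra.** Let $\mathcal P$ be the real polynomials with exponents in $K$. For $p\in\mathcal P$, write $|p|^2=p(z)p(1/z)$, and let $p^\dagger(z)=(z_1\cdots z_d)^\kappa p(1/z)\in\mathcal P$ be its reversal. For a real symmetric matrix $M$ indexed by $K$, put $q_M=\sum_{s,t}M_{st}z^{s-t}$. These Laurent polynomials form a space $Q$ of dimension
$$D=\tfrac12\big((2k-1)^d+1\big).$$

Let $\Sigma=\{q_M:M\succeq0\}$ be the cone of sums $\sum_l|p_l|^2$. We call $M\succeq0$ a *Gram matrix* of $q_M$. Since $\mathbb Eq_M=\operatorname{tr}M$, the slice $\Sigma_1=\{q\in\Sigma:\mathbb Eq=1\}$ is compact and convex. Its elements satisfy $0\le q\le k^d$ on the unit torus. The constant $1=q_{I/k^d}$ is interior to $\Sigma$, and interior elements are positive on the torus.

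## 3 Structural lemma: all layers share one power spectrum

Let $\beta\ne0$ and let $\Omega\subseteq\Gamma$ be the support of $\hat\beta$. Define
$$\Phi_\beta(q)=\mathbb E\big[\mathbf 1_\Omega\|\hat\beta\|^2q^{-L}\big]\in(0,\infty],\qquad \Phi(\beta)=\min_{q\in\Sigma_1}\Phi_\beta(q).$$
The function $\Phi_\beta$ is convex, lower semicontinuous and finite at $1$. Given $q\in\Sigma_1$ with finite value, set $\mu=\|\hat\beta\|^2/(\Phi_\beta(q)\,q^{L+1})$ on $\Omega$ and $\mu=0$ elsewhere. Then $\mathbb E\mu q=1$, and by the first-order condition $q$ is a minimizer exactly when
$$\mathbb E\mu f\le\mathbb Ef\qquad\text{for all }f\in\Sigma.\tag{1}$$

**Lemma 1 (Common spectrum).** *Let $q$ minimize $\Phi_\beta$. Take a head with predictor $\beta$, and rescale it so that all $\|T^{[j]}\|=1$.*

1. *The numbers $\delta_j=1-\mathbb E\mu\|T^{[j]}(z)\|_2^2$ are nonnegative, and $\sum_j\delta_j\le\log\big(C(w)/\Phi(\beta)\big)$.*
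2. *If $c_0=1$ and all widths are at least $k^d$, the least value of $C$ is $\Phi(\beta)$. In a head attaining it, every $T^{[j]}(z)$ with $z\in\Omega$ has rank one and squared norm $q(z)$.*

The lemma concerns the rank at each frequency. The singular vectors may vary with the frequency, so the flattenings can have larger rank. Our first theorem limits how much larger. Both results are proved in Appendix A.

**Theorem 1 (Depth-free rank bound).** *Consider a minimal head.*

1. *If $c_0=1$ and all widths are at least $k^d$, then $r_j\le k^d$ for every $j$.*
2. *Let $c_0$ be arbitrary and all widths at least $P$. Let $\varepsilon_j$ be the fraction of $\|W_j\|^2$ outside its $k^d$ largest singular values. Then*
$$\sum_{j=1}^L\varepsilon_j\le1+dn\log(nk)\,(2+\log L).$$

**Comparison to Le & Jegelka (2022).** Their bound holds along the trajectory and needs no optimality, but it grows exponentially with the distance from the readout. Theorem 1 needs a minimal head and has no such growth. Its second part allows any preceding network, and is informative when $L$ is large compared with $n$.

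## 4 Main Theorem: Alternation of ranks

### 4.1 Images and broadband predictors

**Assumption 1 (Wide heads on one-channel images).** We have $d\ge2$, $c_0=1$, $n>6(k-1)$, and all widths are at least $k^d$.

For example, this covers 28×28 grayscale images with kernels up to 5×5.

Suppose that $n>2\kappa$ and that $\hat\beta$ has no zero. Restriction to $\Gamma$ is injective on $Q$, so $\Phi_\beta$ is strictly convex and has a unique minimizer $q_\beta$. This minimizer is continuous in $\beta$, because $\Phi_{\beta'}/\Phi_\beta\to1$ uniformly on their common domain as $\beta'\to\beta$.

**Definition 2 (Broadband predictors).** Such a predictor is *broadband* if $q_\beta$ is interior to $\Sigma$.

Broadband predictors form an open cone. Every interior $q\in\Sigma_1$ arises from one: the choice $\hat\beta=q^{(L+1)/2}$ gives $\mu=1$, so (1) holds.

### 4.2 Rank profiles

We say that a head *alternates* if $r_j=1$ for all even $j$ and $2\le r_j\le k^d$ for all odd $j$.

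**Theorem 2 (Alternation).** *Under Assumption 1, let $w$ be either*

- *any minimal head whose predictor lies outside a fixed null set, or*
- *any max-margin head of a separable dataset that lies outside a fixed null set.*

*Then the following hold.*

1. *Every layer has a flattening of rank one: $\min(r_{j-1},r_j)=1$ for $1\le j\le L$.*
2. *Either $w$ alternates, or a head with one channel in every layer has the same predictor and the same norm.*
3. *If the predictor is broadband, then $w$ alternates.*

*The null sets are semialgebraic of positive codimension, in $\mathbb R^P$ and, for each $N$ and each choice of labels, in $\mathbb R^{NP}$.*

**Significance of Theorem 2.** The first statement is the form in which the rank-one phenomenon survives in convolutional layers. The ranks are exact at every finite depth. An alternating head passes the whole signal through a single channel after every second layer, however wide those layers are.

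### 4.3 Proof sketch of Theorem 2

We regard a polynomial with prescribed degree bounds as a multihomogeneous form on $X=(\mathbb P^1_{\mathbb C})^d$, and write $\operatorname{ord}_z$ for its order of vanishing at $z\in X$. Elements of $\mathcal P$ have degree $\kappa$ in each variable. We identify $q\in Q$ with $(z_1\cdots z_d)^\kappa q$, of degree $2\kappa$ in each variable, so that $|p|^2$ becomes $pp^\dagger$. Note that $\operatorname{ord}_zp^\dagger=\operatorname{ord}_{1/z}p$.

**Definition 3 (Degenerate spectra).** A nonzero $q\in\Sigma$ is *degenerate* if there are a nonzero $p\in\mathcal P$ and a point $z\in X$ with
$$q-|p|^2\in\Sigma,\qquad \operatorname{ord}_zq\ge\operatorname{ord}_zp+2 .$$
It is *exceptional* if it is degenerate, or if it is both interior to $\Sigma$ and a single square $|p|^2$.

When $\Omega$ is large, Lemma 1 makes each layer an outer product $u(z)v(z)^\top$. If both factors depend on $z$, then $q=\|u\|^2\|v\|^2$ factors nontrivially. In dimension at least two, the zero sets of the two factors must meet. This gives the first lemma.

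**Lemma 2 (Two nontrivial ranks force degeneracy).** *Let $d\ge2$. Suppose that $T(z)$ has rank at most one for all $z$, and that both flattenings of $T$ have rank at least two. Then $\|T(z)\|^2\in\Sigma$ is degenerate.*

It is not enough to know that degenerate spectra form a small set. The optimum often lies on the boundary of $\Sigma$, where a single point can be optimal for an open set of objectives. We must also count the supporting functionals
$$\mathcal N_q=\{\lambda\in Q^*:\lambda\ge0\text{ on }\Sigma,\ \lambda(q)=0\}.$$

**Lemma 3 (Exceptional optima are rare).** *For $d\ge2$, the pairs $(q,\lambda)$ with $q\in\Sigma_1$ exceptional and $\lambda\in\mathcal N_q$ form a semialgebraic set of dimension at most $D-2$.*

This is one less than the dimension of $\Sigma_1$. Appendix B proves both lemmas and transfers the missing dimension to predictors and to datasets.

### 4.4 Non-alternation for one-dimensional signals

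Two polynomials in one variable need not have a common zero, and Theorem 2 fails in that case.

**Proposition 1.** *Let $d=1$, $k=3$, $n\ge5$, $c_0=1$, and let all widths be at least three. There is a nonempty open set of predictors, each of which has a minimal head with $r_1=\dots=r_L=2$.*

## 5 Consequences: Reduced alignment under gradient flow

We train the head by gradient flow on $\mathcal R(w)=\frac1N\sum_i\ell(y_i\nu(x_i;w))$, with the logistic or exponential loss.

**Theorem 3 (Reduced alignment with period two).** *Let Assumption 1 hold, and let $0<\epsilon<1$.*

1. *There is a nonempty open set of datasets, each with a nonempty open set of initializations, for which $\|w(t)\|\to\infty$ and $w(t)/\|w(t)\|$ converges to a max-margin head satisfying*
$$r_j=1\quad(j\text{ even}),\qquad r_j=k^d\ \text{ and }\ \frac{\|W_j\|_F^2}{\|W_j\|_2^2}>k^d-\epsilon\quad(j\text{ odd}).$$
2. *There is a nonempty open set of separable datasets for which every max-margin head alternates and has $\|W_j\|_F^2/\|W_j\|_2^2>2-\epsilon$ for all odd $j$.*

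**Corollary 1 (Random teacher).** *Fix $d$, $k$ and $L$, and let Assumption 1 hold. Draw a standard Gaussian teacher $\beta_0\in\mathbb R^P$. With probability tending to one as $n\to\infty$, it has the following property. If independent standard Gaussian images are labelled by $y_i=\operatorname{sgn}\langle\beta_0,x_i\rangle$, then almost surely, for all sufficiently large $N$, every max-margin head alternates.*

**Significance.** The first part of Theorem 3 shows that Theorem 1 is sharp. It also shows that the kernel-size factor between the two flattenings is approached by gradient flow in all layers at once, in opposite directions at odd and even layers. The second part shows that a stable rank bounded away from one can be forced by the data, whichever optimum training selects. The proofs are in Appendices C and D.

## 6 Concluding remarks and Future directions

For optimal linear networks on one-channel images, the low-rank phenomenon generically holds in one flattening of each layer. Whenever extra channels help, the side on which it holds changes from layer to layer.

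Our results use circular padding and stride one. They describe global optima and the trajectories that converge to them, and we do not claim that every trajectory does so. With several input channels we prove only the approximate bound of Theorem 1. It remains open whether alternation then sets in after the first few layers, and whether it persists with ReLU activations between the convolutions.

## References

F. Alizadeh, J.-P. Haeberly and M. Overton. Complementarity and nondegeneracy in semidefinite programming. *Mathematical Programming*, 1997.

S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.

Z. Dai, M. Karzand and N. Srebro. Representation costs of linear neural networks: analysis and design. *NeurIPS*, 2021.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

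S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

J. Geronimo and H. Woerdeman. Positive extensions, Fejér–Riesz factorization and autoregressive filters in two variables. *Annals of Mathematics*, 2004.

C. Godfrey et al. Testing predictions of representation cost theory with CNNs. arXiv:2210.01257, 2022.

S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*, 2018.

M. Jagadeesan, I. Razenshteyn and S. Gunasekar. Inductive bias of multi-channel linear convolutional networks with bounded weight norm. *COLT*, 2022.

Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. *ICLR*, 2019.

Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.

K. Kohn, T. Merkh, G. Montúfar and M. Trager. Geometry of linear convolutional networks. *SIAM Journal on Applied Algebra and Geometry*, 2022.

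T. Le and S. Jegelka. Training invariances and the low-rank phenomenon: beyond linear networks. *ICLR*, 2022.

S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

N. Timor, G. Vardi and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. *ALT*, 2023.

Y. Wen and A. Jacot. Which frequencies do CNNs need? Emergent bottleneck structure in feature learning. *ICML*, 2024.

## A Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Since $\|T^{[j]}(z)\|^2\in\Sigma_1$, condition (1) gives
$$\mathbb E\mu\|T^{[j]}(z)\|_2^2\le\mathbb E\mu\|T^{[j]}(z)\|^2\le1,\tag{2}$$
so $\delta_j\ge0$. From $\hat\beta=F^*\hat a$ we obtain
$$C(w)=\mathbb E\|\hat a\|^2\ge\Phi(\beta)\,\mathbb E\Big[\mu q\prod_j\frac{q}{\|T^{[j]}(z)\|_2^2}\Big],$$
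where the last integrand is taken to be zero off $\Omega$. The weight $\mu q$ has mean one. Jensen's inequality and $\log x\ge1-1/x$ give
$$\log\frac{C(w)}{\Phi(\beta)}\ge\sum_j\mathbb E\,\mu q\log\frac q{\|T^{[j]}(z)\|_2^2}\ge\sum_j\delta_j.\tag{3}$$
This proves part 1, and in particular $C(w)\ge\Phi(\beta)$.

Now let $c_0=1$. Suppose that some layers of unit norm have $\|F\|^2=q^L$. Then the readout
$$\hat a=\mathbf 1_\Omega\,F\hat\beta\,q^{-L}\tag{4}$$
is real, yields the predictor $\beta$, and gives $C=\Phi(\beta)$.

To build such layers, factor a Gram matrix $M$ of $q$. This gives a column $u(z)$ of $k^d$ polynomials in $\mathcal P$ with $\|u(z)\|^2=q$. Padding with zeros, set
$$T^{[j]}=u\,e_1^\top\quad(j\text{ odd}),\qquad T^{[j]}=e_1(u^\dagger)^\top\quad(j\text{ even}).\tag{5}$$
Since $(u^\dagger)^\top u=(z_1\cdots z_d)^\kappa q$, we have $\|F\|^2=q^L$.

Finally, if $C(w)=\Phi(\beta)$, then (2) and (3) are equalities. Equality in (3) gives $\|T^{[j]}(z)\|_2^2=q(z)$ on $\Omega$. Equality in (2) says that the operator and Frobenius norms agree there, so the rank is one. ∎

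**Lemma 4.** *In the setting of Lemma 1(1), for every $\theta\in(0,1]$,*
$$\varepsilon_j\le\theta+\delta_j\big(2+\log(1/\theta)\big).$$

*Proof.* Write $T=T^{[j]}$. For a layer $S$ with complex coefficients, put $\Lambda(S)=\mathbb E(1-\mu)\|S(z)\|^2$. Because $\mu(\bar z)=\mu(z)$, we have $\Lambda(S)=\Lambda(\operatorname{Re}S)+\Lambda(\operatorname{Im}S)$, which is nonnegative by (1).

Let $\zeta$ be a standard complex Gaussian vector. Let $\Pi$ be the orthogonal projection onto the span of $\{T_s\zeta:s\in K\}$, which has dimension at most $k^d$. We have $\Lambda(T)=\Lambda(\Pi T)+\Lambda((I-\Pi)T)$. The Eckart–Young theorem therefore gives
$$\varepsilon_j\le\|(I-\Pi)T\|^2\le\Lambda(T)+\mathbb E\mu\|(I-\Pi)T(z)\|^2.\tag{6}$$

Fix $z$ and split off the top singular triple: $T(z)=\sigma uv^*+R$ with $Rv=0$. The scalar $\xi=v^*\zeta$ is independent of $R\zeta$, and $|\xi|^2$ is exponential with mean one. The vector $T(z)\zeta=\sigma\xi u+R\zeta$ lies in the range of $\Pi$. Hence
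$$\|(I-\Pi)T(z)\|^2\le\|R\|^2+\min\big(\sigma^2,\|R\zeta\|^2/|\xi|^2\big).$$
Use the first bound in the minimum when $|\xi|^2\le\theta$, and the second otherwise. Since $\int_\theta^\infty e^{-t}t^{-1}dt\le1+\log(1/\theta)$, the mean over $\zeta$ is at most
$$\theta\sigma^2+\|R\|^2\big(2+\log(1/\theta)\big).$$
Insert this in (6), and use $\mathbb E\mu\sigma^2\le1$ and $\delta_j=\Lambda(T)+\mathbb E\mu\|R\|^2$. ∎

*Proof of Theorem 1.* In part 1, Lemma 1 gives $\delta_j=0$. Letting $\theta\to0$ in Lemma 4 gives $\varepsilon_j=0$.

Part 2 is trivial for $L\le n$, so let $L>n$. We construct a competitor. Let $h$ be the real signal with $\hat h=\mathbf 1_\Omega\overline{\hat\beta}/\|\hat\beta\|$, so that $\|h\|\le1$.

- The first layer is the constant matrix with rows $h(s)^\top$, for $s\in\{0,\dots,n-1\}^d$.
- For $m=1,\dots,n-1$, layer $1+m$ multiplies channel $s$ by $\prod_{i:s_i\ge m}z_i$. The last of these also sums all channels into the first. Each has squared norm $P$.
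- The remaining $L-n$ layers are those of (5). Call their product column $F'$.

The first $n$ layers multiply to $e_1\hat h^\top$. The readout $\hat a=\mathbf 1_\Omega F'\|\hat\beta\|q^{n-L}$ therefore yields $\beta$. Since $q\le k^d$, the cost is at most $P^{n-1}k^{dn}\Phi(\beta)$.

By Lemma 1, a minimal head thus has $\sum_j\delta_j\le dn\log(nk)$. Sum Lemma 4 over $j$ with $\theta=1/L$. ∎

## B Proof of Theorem 2 and Proposition 1

We use the following standard facts about semialgebraic sets (van den Dries, 1998). They are closed under first-order definitions and admit semialgebraic choice. They split into finitely many $C^1$ cells, compatibly with given subsets, so that given semialgebraic maps are $C^1$ on each cell. Semialgebraic images and closures do not increase dimension. If all fibres of a semialgebraic surjection have dimension at most (or exactly) $f$, then the dimension of the domain is at most (or exactly) that of the image plus $f$.

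*Proof of Lemma 2.* Divide a nonzero column of $T(z)$ by the greatest common divisor of its entries, and call the result $u$. Every column is a rational multiple of $u$, and so a polynomial multiple by unique factorization. Thus $T=uv^\top$ for real polynomial vectors $u,v$.

Let $m_i$ be the largest degree in $z_i$ of an entry of $u$, and put $m_i'=\kappa-m_i$. The entries of $v$ have degree at most $m'_i$ in $z_i$. If $m=0$ then $u$ is constant and $W_{\rm out}(T)$ has rank one. Hence $m\ne0$, and likewise $m'\ne0$. The supports of $m$ and $m'$ cover $\{1,\dots,d\}$ and $d\ge2$. So there are $i\ne i'$ with $m_i>0$ and $m'_{i'}>0$.

Take reversals with respect to the multidegrees $m$ and $m'$. Then $q=\|T(z)\|^2$ factors as
$$q=q_1q_2,\qquad q_1=\sum_lu_lu_l^\dagger,\qquad q_2=\sum_lv_lv_l^\dagger .$$
Fix all coordinates other than $z_i$ and $z_{i'}$. On the resulting $\mathbb P^1\times\mathbb P^1$, the bidegrees of $q_1$ and $q_2$ have intersection number $4(m_im'_{i'}+m_{i'}m'_i)>0$. By Bézout's theorem they have a common zero $z\in X$. This is also true if one of the restrictions vanishes identically, since both have nonzero bidegree.

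Let $u_*$ have the least order at $z$ among all $u_l$ and $u_l^\dagger$. Then
$$\operatorname{ord}_zq_1\ge\max(1,2\operatorname{ord}_zu_*)\ge\operatorname{ord}_zu_*+1 .$$
Choose $v_*$ in the same way and put $p=u_*v_*\in\mathcal P$. Then $\operatorname{ord}_zq\ge\operatorname{ord}_zp+2$. Moreover $|p|^2$ is one of the summands $|u_lv_{l'}|^2$ of $q$, so $q-|p|^2\in\Sigma$. ∎

*Proof of Lemma 3.* Scaling $q$ by a positive number changes neither its exceptionality nor $\mathcal N_q$. It therefore suffices to drop the normalization of $q$ and prove the bound $D-1$.

An interior $q$ has $\mathcal N_q=\{0\}$. Single squares form a set of dimension at most $k^d$, and $k^d<D$ by strict convexity of $x\mapsto x^d$. This handles interior single squares.

For degenerate $q$, choose witnesses $p(q)$ and $z(q)$ semialgebraically. Replacing $p$ by $p^\dagger$ if necessary, assume $m:=\operatorname{ord}_zp\le\operatorname{ord}_zp^\dagger$. Split the degenerate set into finitely many $C^1$ cells $S$ on each of which:

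- $m$ is constant;
- $z(q)$ is $C^1$ and stays in one affine chart;
- $z(q)$ either avoids $\{\pm1\}^d$ or is a constant point of that set.

Fix $q\in S$ and $\lambda\in\mathcal N_q$. The functional $\lambda$ attains its minimum over $\Sigma$ at $q$, so it vanishes on the tangent space $T_qS$. For $h\in\mathcal P$, the curve $q-|p|^2+|p+th|^2$ stays in $\Sigma$ for all real $t$. Hence $\lambda$ also vanishes on
$$f_h=ph^\dagger+p^\dagger h .$$
We show that some $f_h$ lies outside $T_qS$. This gives $\dim\mathcal N_q\le D-\dim S-1$, and the lemma follows.

*Case 1: $z\notin\{\pm1\}^d$, that is, $z\ne1/z$.* Along any curve $q_t$ in $S$ through $q$, all partial derivatives of $q_t$ of order at most $m+1$ vanish at $z(q_t)$. For a multi-index with $|\alpha|\le m$, differentiating in $t$ gives
$$0=\partial^\alpha\dot q(z)+\sum_i\dot z_i\,\partial_i\partial^\alpha q(z)=\partial^\alpha\dot q(z).$$
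So every tangent vector has order at least $m+1$ at $z$.

Choose a complex form $h$ of degree $\kappa$ in each variable with $h(z)=0\ne h(1/z)$. A product of linear forms will do. Then $ph^\dagger$ has order $m$ and $p^\dagger h$ has order at least $m+1$, so $f_h$ has order $m$. Since $f_h$ is complex-linear in $h$, one of $f_{\operatorname{Re}h}$ and $f_{\operatorname{Im}h}$ has order at most $m$. That element is not tangent.

*Case 2: $z\in\{\pm1\}^d$ is constant on $S$.* Now every tangent vector has order at least $m+2$ at $z$. Use the local coordinates $t\mapsto(z_ie^{t_i})_i$. Up to a nonvanishing factor,
$$f_h=p(t)h(-t)+p(-t)h(t).$$
Let $p_m$ be the lowest homogeneous term of $p(t)$. If $m$ is even, take $h=1$, and the lowest term is $2p_m$. If $m$ is odd, take $h=e^{t_1}-1$, which belongs to $\mathcal P$, and the lowest term is $-2t_1p_m$. In both cases $f_h$ has order at most $m+1$ and is not tangent. ∎

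We now pass from spectra to predictors. Call $\Omega\subseteq\Gamma$ *determining* if no nonzero polynomial of degree at most $2\kappa$ in each variable vanishes on it.

For $q\in\Sigma_1$ with zero set $Z$ in $\Gamma$, let $A_q$ be the Fourier multiplier $q^{L/2}$ on $\mathbb R^G$. It is symmetric, and its range is $H_Z=\{b:\hat b=0\text{ on }Z\}$, of dimension $P-|Z|$. Call $(q,b)$ an *optimal pair* if $b$ is a unit vector in $H_Z$ and $q$ minimizes $\Phi_{A_qb}$. If $q$ minimizes $\Phi_\beta$, then
$$\beta=\sqrt{\Phi(\beta)}\,A_qb\tag{7}$$
for an optimal pair $(q,b)$, and $\hat b$ has the same support $\Omega$ as $\hat\beta$. The pair is *bad* if $q$ is exceptional or $\Omega$ is not determining.

**Lemma 5.** *Under Assumption 1, the bad pairs with a given zero set $Z$ form a semialgebraic set of dimension at most $\dim H_Z-2$.*

*Proof.* There are finitely many possible supports, so fix $\Omega$ too. The real signals with this Fourier support form a manifold of dimension $|\Omega|$. If $|\Omega|\le\dim H_Z-D$, then the pairs have dimension at most $(D-1)+(|\Omega|-1)$, as required.

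Otherwise fewer than $D$ points of $\Gamma$ lie outside $\Omega\cup Z$. We claim that $\Omega$ is determining. Suppose a nonzero $f$ of degree at most $2\kappa$ in each variable vanishes on $\Omega$. Then $fq$ vanishes on $\Omega\cup Z$. But a nonzero polynomial of degree at most $4\kappa$ in each variable is nonzero on at least $(n-4\kappa)^d$ points of $\Gamma$, by induction on $d$. Since $(n-4\kappa)^d\ge(2\kappa+1)^d\ge D$, this is a contradiction.

A bad pair with this support therefore has $q$ exceptional. We have $\mu=|\hat b|^2/q$ on $\Omega$, and by (1) the functional $\lambda(f)=\mathbb E(1-\mu)f$ lies in $\mathcal N_q$.

Fix $q$ and drop the constraint $\|b\|=1$. The map $b\mapsto\mu$ is a submersion into the conjugation-invariant real functions on $\Omega$, because $\hat b$ has no zero there. The affine map $\mu\mapsto\lambda$ is onto $Q^*$, because restriction to $\Omega$ is injective on $Q$. So each $(q,\lambda)$ comes from a set of signals $b$ of dimension at most $|\Omega|-D$. By Lemma 3, the bad pairs have dimension at most $|\Omega|-2\le\dim H_Z-2$. ∎

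*Proof of Theorem 2.* We first define the null sets. The predictors $tA_qb$, with $t>0$ and $(q,b)$ bad, form a set of dimension at most $P-1$ by Lemma 5. We exclude them.

For datasets, fix $N$ and the labels. By Lemma 1, a minimal head has $\|w\|^{L+1}=(L+1)^{(L+1)/2}\sqrt{\Phi(\beta)}$. The predictor of a max-margin head therefore maximizes
$$\min_iy_i\langle\beta,x_i\rangle\big/\sqrt{\Phi(\beta)} .$$
Write it as in (7). Every unit $b'\in H_Z$ has $\Phi(A_qb')\le1$. Hence $b$ maximizes $\min_iy_i\langle b',A_qx_i\rangle$ over such $b'$. In other words, $b$ is the Euclidean maximum-margin direction of the separable points $A_qx_i\in H_Z$, which is unique.

The map from a separable tuple in $H_Z^N$ to this direction is semialgebraic and commutes with the orthogonal group of $H_Z$. That group is transitive on the unit sphere, so every fibre has codimension $\dim H_Z-1$. Since $A_q$ maps onto $H_Z$, the datasets that can lead to a given pair $(q,b)$ have dimension at most $NP-\dim H_Z+1$. By Lemma 5, those that can lead to some bad pair have dimension at most $NP-1$. We exclude them.

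Now let $w$ be as in the theorem, with layers rescaled to unit norm, and let $(q,b)$ be as in (7). This pair is not bad. By Lemma 1, the $2\times2$ minors of $T^{[j]}(z)$ and the difference $\|T^{[j]}(z)\|^2-q$ vanish on $\Omega$. As $\Omega$ is determining, they vanish identically. Since $q$ is not degenerate, Lemma 2 gives statement 1.

Suppose that $r_{j-1}=r_j=1$ for some $j$. Then $T^{[j]}(z)$ is a scalar polynomial times a constant matrix, so $q=|p|^2$ for some $p\in\mathcal P$. The one-channel head with all filters equal to $p$ and readout (4) has cost $\Phi(\beta)$. After equalizing its layer norms, it has the same predictor and norm as the original head.

If there is no such $j$, then exactly one of $r_{j-1},r_j$ equals one for each $j$. Since $r_0=1$ and $r_j\le k^d$ by Theorem 1, the head alternates. This proves statement 2.

For a broadband predictor, $q$ is interior and not exceptional, so it is not a single square. This proves statement 3. ∎

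*Proof of Proposition 1.* Let $q_i=1+t_i(z+1/z)$ with $t_1\ne t_2$ in $(-\frac12,\frac12)$. Each $q_i$ has a positive definite $2\times2$ Gram matrix. So $q_1=\|u\|^2$ and $q_2=\|v\|^2$, where each of $u,v$ consists of two linearly independent polynomials of degree at most one. Also $q_2=|g|^2$ for a real $g$ of degree at most one.

The space $Q$ consists of the polynomials of degree at most two in $z+1/z$. The positive multiples of the products $q_1q_2$ form an open subset of it, contained in $\Sigma$. By Section 4.1, the predictors with $q_\beta$ in this subset form a nonempty open set.

For such a predictor, take reversals in degree one and normalize the layers
$$gu,\quad v(u^\dagger)^\top,\quad u(v^\dagger)^\top,\quad v(u^\dagger)^\top,\ \dots$$
They satisfy $\|F\|^2=q_\beta^L$. With the readout (4) and equalized norms they form a minimal head, and every output flattening has rank two. ∎

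## C Proof of Theorem 3

We use the Łojasiewicz (1963) inequality in the following form. Let $\mathcal L$ be analytic on an analytic Riemannian manifold, and fix a compact subset and a number $\gamma^*$. Then there are $\vartheta\in[\frac12,1)$ and $B,\epsilon_0>0$ such that $|\mathcal L-\gamma^*|^\vartheta\le B\|\nabla\mathcal L\|$ at all points of the subset with $|\mathcal L-\gamma^*|\le\epsilon_0$.

**Lemma 6 (Max-margin heads are stable).** *Let $\theta^*$ be a max-margin head and let $\eta>0$. From a nonempty open set of initializations, $\|w(t)\|\to\infty$ and $w(t)/\|w(t)\|$ converges to a max-margin head within distance $\eta$ of $\theta^*$.*

*Proof.* The margins $m_i(w)=y_i\nu(x_i;w)$ are homogeneous polynomials of degree $\rho=L+1\ge2$. Let $\gamma=\min_im_i$ and $\gamma^*=\gamma(\theta^*)>0$. Define
$$\alpha=\ell^{-1}\Big(\sum_i\ell(m_i)\Big)\le\gamma,\qquad \pi_i=\frac{\ell'(m_i)}{\ell'(\alpha)},\qquad p_i=\frac{\pi_i}{\sum_l\pi_l}.$$
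The velocity of the flow is a positive multiple of $\nabla\alpha=\sum_i\pi_i\nabla m_i$. We have $|\ell'|=\phi\circ\ell$ with $\phi(u)=u$ or $\phi(u)=1-e^{-u}$. Both are subadditive, so $\sum_i\pi_i\ge1$.

Start with $\alpha>0$ and $\|w\|>1$. The flow exists for all time because $\mathcal R\ge0$. Since $\alpha$ is nondecreasing, $\langle w,\dot w\rangle$ is positive, and it is bounded away from zero while $w$ stays bounded. So $\|w\|$ increases to infinity, and we may use $\tau=\log\|w\|\in[\tau_0,\infty)$ as time.

Put $\theta=w/\|w\|$, $\tilde\gamma=e^{-\rho\tau}\alpha(w)$ and $\bar m=\sum_ip_i(w)m_i(\theta)$. Let $g$ be the component of $\sum_ip_i(w)\nabla m_i(\theta)$ tangent to the sphere. Then $\tilde\gamma\le\gamma(\theta)\le\bar m$, and Euler's identity gives
$$\theta'=\frac g{\rho\bar m},\qquad \tilde\gamma'=\Big(\sum_i\pi_i\Big)\Big(\rho\bar m+\frac{\|g\|^2}{\rho\bar m}\Big)-\rho\tilde\gamma\ \ge\ \|g\|\,\|\theta'\|.\tag{8}$$

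For $x\ge0$, both $\ell(x)$ and $|\ell'(x)|$ lie in $[e^{-x}/2,e^{-x}]$. Hence $\gamma(w)-\alpha(w)\le\log 2N$ and $p_i\le2e^{-(m_i(w)-\gamma(w))}$. It follows that
$$\bar m-\tilde\gamma\le(N+\log2N)\,e^{-\rho\tau}.\tag{9}$$

Apply the Łojasiewicz inequality, on the product of the sphere with $\mathbb R^{1+2N}$, to
$$\mathcal L(\theta,c,p,\xi)=c+\sum_ip_i\big(m_i(\theta)-c-\xi_i^2\big).$$
Evaluate it at $c=\gamma(\theta)$ and $\xi_i=\sqrt{m_i(\theta)-c}$. These points lie in a compact set that does not depend on the initialization. At them, $\mathcal L=\gamma(\theta)$ and $\|\nabla\mathcal L\|^2\le\|g\|^2+4(\bar m-\gamma(\theta))$.

The gap $E=\gamma^*-\tilde\gamma\ge0$ is nonincreasing. If $E(\tau_0)<\min(\epsilon_0,\gamma^*/2)$, the inequality and (9) give
$$E^\vartheta\le B_1\big(\|g\|+e^{-\tau}\big)\qquad\text{for all }\tau\ge\tau_0,\tag{10}$$
with $B_1$ independent of the initialization.

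Where $\|g\|\ge e^{-\tau}$, we have $E'<0$ and so $E>0$. There (8) and (10) give $\|\theta'\|\le-2B_1E^{-\vartheta}E'$. Elsewhere $\|\theta'\|\le e^{-\tau}/\gamma^*$. The total length of $\theta$ is therefore at most
$$\frac{2B_1}{1-\vartheta}E(\tau_0)^{1-\vartheta}+\frac{e^{-\tau_0}}{\gamma^*}.\tag{11}$$
So $\theta$ converges and $\liminf\|g\|=0$. By (10), $E\to0$, and the limit is a max-margin head.

At $w(0)=e^{\tau_0}\theta^*$, inequality (9) shows that $E(\tau_0)$ and (11) tend to zero as $\tau_0\to\infty$. A small neighbourhood of this point, for large $\tau_0$, is the required open set. ∎

*Proof of Theorem 3.* We first construct the datasets. Let $U$ be an open cone of broadband predictors that contains a unit vector $\beta_0$. Consider the separable datasets for which every nonzero $\beta$ with all $y_i\langle\beta,x_i\rangle\ge0$ lies in $U$. They form an open set, by compactness of the sphere.

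This set is nonempty. Take the points $y_ix_i$ to be $t\beta_0\pm e_l$, where $(e_l)$ is an orthonormal basis of $\beta_0^\perp$ and $t>0$ is small. The constraints then read $|\langle\beta,e_l\rangle|\le t\langle\beta,\beta_0\rangle$. Now remove the closure of the null set in Theorem 2. A nonempty open set of datasets remains, on which every max-margin head has its predictor in $U$ and alternates.

*Part 1.* Take $\hat\beta_0=1$, so that $q_{\beta_0}=1$. The linear surjection $M\mapsto q_M$ is open. For small $U$, every $q_\beta$ with $\beta\in U$ therefore has a Gram matrix $M$ so close to $I/k^d$ that $\operatorname{tr}M/\|M\|_2>k^d-\epsilon$.

Given a max-margin predictor, build the head (4)–(5) from this $M$ and equalize its layer norms. The result is a max-margin head $\theta^*$. For odd $j$, the squared singular values of its $W_j$ are proportional to the eigenvalues of $M$.

Apply Lemma 6 with small $\eta$. The limit is a max-margin head, so it alternates. By continuity its odd stable ranks exceed $k^d-\epsilon$. Since the stable rank is at most the rank, its odd ranks equal $k^d$.

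*Part 2.* Let $s=z_1^\kappa$ and $s'=(z_2\cdots z_d)^\kappa$, and put
$$q_0=\tfrac14\big(|1+ss'|^2+|s+s'|^2\big)\in\Sigma_1 .$$
Let $M$ be a Gram matrix of $q_0$, indexed by monomials, and identify polynomials with their coefficient vectors. Each of $ss'$ and $s/s'$ is a ratio of two monomials of $\mathcal P$ in only one way. Hence $M_{ss',1}=M_{s,s'}=\frac14$.

The values of the quadratic form $M$ on $ss'-1$ and $s-s'$, together with all diagonal entries outside these four monomials, sum to $\operatorname{tr}M-1=0$. All these terms are nonnegative, so they vanish. With $f=1+ss'$ and $f'=s+s'$, this forces
$$M=\tfrac14(ff^\top+f'f'^\top)+t(ff'^\top+f'f^\top)$$
for some $t$. The last matrix contributes a nonzero element of $Q$ unless $t=0$, so $t=0$. Thus $M$ is unique, and its nonzero eigenvalues are $\frac12,\frac12$.

By compactness, all Gram matrices of all $q\in\Sigma_1$ near $q_0$ have $\operatorname{tr}M/\|M\|_2>2-\epsilon$. Choose an interior $q$ in this neighbourhood, and take $\hat\beta_0$ proportional to $q^{(L+1)/2}$. Choose $U$ so that $q_\beta$ stays in the neighbourhood for $\beta\in U$.

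In any max-margin head, an odd layer has $r_{j-1}=1$. After normalization it equals $u(z)e^\top$ with $e$ a unit vector, and $\|u(z)\|^2=q_\beta$ by Lemma 1. The nonzero squared singular values of $W_j$ are then the nonzero eigenvalues of a Gram matrix of $q_\beta$. This gives the claim. ∎

## D Proof of Corollary 1

Let $\mathcal B$ be a closed ball in $\Sigma_1$, centred at $1$ and contained in the interior of $\Sigma$. Its elements are uniformly positive on the torus.

The variables $|\hat\beta_0(z)|^2/P$ are almost surely nonzero, have mean one and variance at most two, and are independent across conjugate pairs of frequencies. For each $q\in\mathcal B$, Chebyshev's inequality and the convergence of Riemann sums give
$$\Phi_{\beta_0}(q)/P\longrightarrow\int q^{-L}\qquad\text{in probability as }n\to\infty,$$
where the integral uses the uniform probability measure on the torus. The Lipschitz constants on $\mathcal B$ are $O(\|\beta_0\|^2/P)$, which is bounded in probability. The convergence is therefore uniform on $\mathcal B$.

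By Jensen's inequality, the limit has its unique minimum at $q=1$. So with probability tending to one, $\Phi_{\beta_0}(1)$ is smaller than every value on the relative boundary of $\mathcal B$. Convexity then places the minimizer in $\mathcal B$, and $\beta_0$ is broadband.

Fix such a teacher. The unit vectors $\beta$ with $y_i\langle\beta,x_i\rangle\ge0$ for all $i\le N$ form a decreasing sequence of compact sets. The samples are almost surely dense, so the intersection of these sets is $\{\beta_0/\|\beta_0\|\}$. For all large $N$, every separating predictor is therefore broadband. For each $N$, the images almost surely avoid the finitely many null sets of Theorem 2, one for each labelling. Statement 3 of that theorem completes the proof. ∎
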